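# How many misclustered nodes can the goodness-of-fit test for multi-layer stochastic block models tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests for block models are computed from estimated communities, yet their null distributions are usually derived for error-free labels. We determine how many wrong labels the cubic-trace test for the multi-layer stochastic block model can tolerate. Consider $n$ nodes, a fixed number of communities, any number of layers, and aggregate degree $d\to\infty$. The statistic is asymptotically standard normal for every data-dependent labeling with at most $m$ errors if and only if $m=o(m^*)$, where $m^*$ is explicit. As $d$ grows, $m^*$ rises like $d^{3/2}$, stays at $\sqrt{n/\log n}$, and then falls like $nd^{-3/4}$. In the middle regime we also find the worst-case null limit. The first two regimes are caused by the entrywise variance normalization, and pooling the variances removes them. After one further relabeling step, the test tolerates a constant fraction of arbitrary errors.

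## 1 Introduction

Multi-layer networks record several kinds of relations among one set of nodes. The multi-layer stochastic block model (multi-layer SBM) describes them by a common partition and layer-specific edge probabilities [1, 2]. To check a candidate number of communities, one clusters the nodes, fits the block probabilities, and asks whether the residuals look like noise. The same data thus supply both the labels and the test.

For a single layer, tests have been built on extreme eigenvalues of the normalized residual matrix [3, 4], on its cubic trace [5, 6], and on higher traces [7]. With two or more communities, these results assume exact label recovery. The cycle-count tests of Jin et al. [8, 9] are also analyzed through exact recovery in block models. It is remarked in [8] that normality persists under a small fraction of errors, but no rate accompanies the remark. Zhang and Amini [10] give a quantitative condition for their chi-square statistic, which allows $o(\sqrt n/d)$ errors when degrees are of order $d$.

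Qing [11] extends the cubic-trace statistic $T$ to $L$ layers and seeks a guarantee that depends on the clustering algorithm only through its number $m$ of errors. For dense layers and a fixed number of communities, the condition stated there is $L\max(\log n,m^2)/n\to0$. This suggests a question: what is the largest $m$ for which such a guarantee is true? We know of no necessary and sufficient condition for any of the tests above. Our contributions are as follows.

- **The exact tolerance.** We give such a condition for $T$, for any number of layers and every diverging aggregate degree. For dense layers it is $m=o(n^{1/4}L^{-3/4})$, so the condition in [11] is not sufficient.
- **Two causes of failure.** Any set of wrong labels can bias $T$. Labels chosen from the data can also reweight the nodes that happen to lie in many triangles. We compute the bias, and we obtain the sharp constant of the second effect in the range where the tolerance is largest.
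- **A robust test.** We determine the exact tolerance of a pooled version of $T$. After one relabeling step, it is calibrated under a constant fraction of arbitrary errors, without sample splitting.

Section 2 describes the model and the statistic. Section 3 gives the tolerance of $T$, Section 4 presents the robust test, and Section 5 concludes. All proofs are in the appendices.

## 2 Multi-layer stochastic block model and the test statistic

**Definition 1 (Multi-layer SBM).** Let $\theta\in[K]^n$, and let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric. The adjacency matrices $A_\ell$ are symmetric with zero diagonal. Their entries $A_{\ell,ij}\sim\mathrm{Bernoulli}(B_{\ell,\theta_i\theta_j})$ are independent over $\ell$ and $i<j$.

Throughout, $K\ge2$ is fixed, and all other parameters may depend on $n$. Put $\mathcal C_a=\{i:\theta_i=a\}$, $n_a=|\mathcal C_a|$, $Y=\sum_\ell A_\ell$, $X=Y-\mathbb EY$, and
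$$
Q_{ab}=\sum_\ell B_{\ell,ab},\qquad V_{ab}=\sum_\ell B_{\ell,ab}(1-B_{\ell,ab}),\qquad q=\max_{a,b}Q_{ab},\qquad d=nq .
$$
The positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

**Assumption 1.** We have $d\to\infty$, and there is a constant $\delta>0$ such that $n_a\ge\delta n$ and $V_{ab}\ge\delta q$ for all $a,b$.

This assumption places no limit on $L$ and allows layers of very different densities. It covers the dense setting of [11], where $d\asymp nL$.

For a labeling $g$, let $\hat B_{\ell,ab}$ be the average of $A_{\ell,ij}$ over $i\ne j$ with $g_i=a$ and $g_j=b$. Define $\hat Q$ and $\hat V$ from the $\hat B_\ell$ by the formulas above. Let $R_{ij}=Y_{ij}-\hat Q_{g_ig_j}$ for $i\ne j$, and $R_{ii}=0$. The statistic of [11] is
$$
T(g)=\frac1{\sqrt6}\operatorname{tr}(\widetilde A^3),\qquad \widetilde A_{ij}=\frac{R_{ij}}{\sqrt{n\hat V_{g_ig_j}}}.
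$$
A statistic with a vanishing denominator is set to $+\infty$. The ideal statistic $T^{\rm ideal}$ uses $X_{ij}/\sqrt{nV_{\theta_i\theta_j}}$ in place of $\widetilde A_{ij}$. It is a weighted count of signed triangles [12]. The next lemma is a routine version of known central limit theorems [9, 11, 13].

**Lemma 1.** Under Assumption 1, both $T^{\rm ideal}$ and $\operatorname{tr}(X^3)/\sqrt{\operatorname{Var}\operatorname{tr}(X^3)}$ converge in distribution to $N(0,1)$.

Let $\mathcal G_m$ be the set of $g\in[K]^n$ that differ from $\theta$ at no more than $m$ nodes. Our statistics are invariant under permutations of the labels, so we take all labelings to be aligned with $\theta$.

**Definition 2 (Tolerance).** Let $m=m_n\geq 0$ be integers. A statistic $T(\cdot)$ *tolerates $m$ errors* if $T(\hat\theta)\xrightarrow{d}N(0,1)$ for every random labeling $\hat\theta$ with $\mathbb P(\hat\theta\in\mathcal G_m)\to1$, however $\hat\theta$ depends on the data.

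## 3 Label errors and the null distribution

### 3.1 Errors fixed in advance

Define the bias scale $m_{\rm b}=nd^{-3/4}$, and put $\beta_m=(m/m_{\rm b})^2$.

**Theorem 1 (Bias).** Suppose that Assumption 1 holds, $m=o(n)$, and $g\in\mathcal G_m$ is deterministic. Then
$$
T(g)=T^{\rm ideal}+\mu(g)+o_P(1+\beta_m),
$$
where $\mu(g)$ is deterministic and $|\mu(g)|\le C\beta_m$. If $g$ gives label $b\ne a$ to exactly $m\ge1$ nodes of $\mathcal C_a$ and is otherwise correct, then
$$
\mu(g)=\frac{3\{m^2(Q_{aa}+Q_{bb}-2Q_{ab})+m(Q_{bb}-Q_{aa})\}}{\sqrt{6n^3V_{bb}}}\sum_{s=1}^K\frac{n_s(Q_{as}-Q_{bs})^2}{V_{bs}}+o(\beta_m).\tag{1}
$$

**Remark 1.** Take two equal communities, with edge probabilities $0.7$ within and $0.3$ between them in every layer. The leading term of (1) is about $1.63\,m^2L^{3/2}/\sqrt n$. For $n=1000$, $L=5$ and two wrong labels, it equals $2.3$.

The choices $(L,m)=(1,\lceil n^{1/3}\rceil)$ and $(L,m)=(\lceil\sqrt n\rceil,1)$ both satisfy the assumptions of Theorem 1 of [11], yet both give $T\to\infty$ in probability. The proof of Lemma 3 there treats the largest entrywise error of the fitted probabilities as small, which fails in the row of a misclustered node. The conclusion for exact labels is unaffected.

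### 3.2 Errors that depend on the data

Let $\tau=d^3/n$, which is the order of the expected number of triangles at a node. Let $h>0$ solve
$$
h\log(1+h/\tau)=\log n .
$$
Thus $h$ is the scale of the largest upward deviation among $n$ Poisson variables of mean $\tau$. Define the selection scale $m_{\rm s}=d^{3/2}/h$ and
$$
m^*=\min\{m_{\rm s},m_{\rm b}\}.
$$
For necessity we need the following condition.

**Assumption 2.** There is a constant $\eta>0$ such that $|Q_{aa}+Q_{bb}-2Q_{ab}|\ge\eta q$ for some $a\ne b$.

This asks only that one pair of communities be assortative or disassortative after aggregation. Our main result is the following.

**Theorem 2 (Exact tolerance).** Under Assumptions 1–2, $T$ tolerates $m$ errors if and only if $m=o(m^*)$. Sufficiency needs only Assumption 1.

The formula for $m^*$ covers every $d\to\infty$. It has three principal regimes.

- **Sparse aggregates** ($d\le n^{1/3-c}$). Here $h\asymp1$ and $m^*\asymp d^{3/2}$. There are about $d^3$ triangles, and mislabeling one node in each of about $d^{3/2}$ of them shifts $T$ by a constant.
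- **Intermediate aggregates** ($(n\log n)^{1/3}\lesssim d\lesssim(n\log n)^{2/3}$). Here $m^*\asymp\sqrt{n/\log n}$. No density gives a larger tolerance.
- **Dense aggregates** ($d\gtrsim(n\log n)^{2/3}$). Here $m^*\asymp nd^{-3/4}$, which is of order $n^{1/4}L^{-3/4}$ for dense layers. Once there are $n^{1/3}$ such layers, a single wrong label changes the limit.

In the intermediate regime we can describe the failure exactly. Let $\kappa=\max_{a,b}\kappa_{ab}$, where
$$
\kappa_{ab}^2=\sum_{s,t=1}^K\frac{n_sn_t}{n^2}\left(\sqrt{\frac{V_{as}V_{at}}{V_{bs}V_{bt}}}-1\right)^2 .
$$

**Theorem 3 (Worst-case null limit).** Suppose that Assumptions 1–2 hold, $(n\log n)^{1/3}\ll d\ll(n\log n)^{2/3}$, and $m/\sqrt{n/\log n}\to x\in(0,\infty)$. Then
$$
\max_{g\in\mathcal G_m}T(g)=T^{\rm ideal}+\sqrt3\,\kappa x+o_P(1),\qquad
\min_{g\in\mathcal G_m}T(g)=T^{\rm ideal}-\sqrt3\,\kappa x+o_P(1).
$$

The test that rejects when $|T|>z$ therefore has worst-case size $\mathbb P(|N(0,1)|>z-\sqrt3\kappa x)+o(1)$, which reaches one at a finite $x$. By Theorem 1, the same number of errors has no asymptotic effect if they are fixed in advance.

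**Remark 2.** The unfavorable labelings in our proofs are built using $\theta$. Whenever some method recovers $\theta$ exactly, maximizing or minimizing $T$ within Hamming distance $m$ of its output gives a labeling that is at least as unfavorable and uses only the data. Theorem 2 concerns guarantees based on the error count. It does not assert that a particular spectral method attains the worst case.

## 4 A robust test and its theoretical properties

The scale $m_{\rm s}$ appears because a node's label determines the weights of its edges in $\widetilde A$. We therefore normalize once, after taking the trace:
$$
T^{\rm pool}(g)=\frac{\operatorname{tr}(R^3)}{\big(6\sum_{i,j,k\text{ distinct}}\hat V_{g_ig_j}\hat V_{g_jg_k}\hat V_{g_kg_i}\big)^{1/2}} .
$$
This is a multi-layer analogue of the self-normalized cycle count of [9], with a plug-in variance. What is new is its behavior under label errors.

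**Theorem 4 (Tolerance after pooling).** Under Assumptions 1–2, $T^{\rm pool}$ tolerates $m$ errors if and only if $m=o(nd^{-3/4})$. Sufficiency needs only Assumption 1.

At $d=\log n$, for example, pooling raises the tolerance from $(\log n)^{3/2}$ to $n/(\log n)^{3/4}$. Moreover, an error fraction of order $1/d$ is always tolerated. That fraction can be reached by one local refinement, a familiar device in community detection (see, e.g., [14]).

**Algorithm 1 (Refined pooled test).**

*Input:* the layers and a pilot labeling $g$.

1. Compute $\hat Q$ from $g$.
2. For each node $i$ and label $s$, let $y_{is}$ be the average of $Y_{ij}$ over $\{j:g_j=s\}$.
3. Set $g_i^+\in\arg\min_a\max_s|y_{is}-\hat Q_{as}|$.
4. Refit with $g^+$ and return $T^{\rm pool}(g^+)$.

**Assumption 3.** There is a constant $\eta>0$ such that $\max_s|Q_{as}-Q_{bs}|\ge\eta q$ for all $a\ne b$.

This is the row-separation condition of [11], rescaled to allow sparsity.

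**Theorem 5 (Level and power).** Suppose that Assumption 1 holds.

(i) Under Assumption 3, there is $\epsilon_0=\epsilon_0(K,\delta,\eta)>0$ such that $T^{\rm pool}(g^+)\xrightarrow{d}N(0,1)$ for every data-dependent pilot $g\in[K]^n$ that has at most $\epsilon_0n$ errors w.h.p.

(ii) Suppose that $\lambda_{\min}(Q)\ge\eta q$ for a constant $\eta>0$. Fix $K_0<K$ and $\gamma>0$. Then w.h.p. $T^{\rm pool}(g)\ge cd^{3/2}$ simultaneously for all $g\in[K_0]^n$ whose groups each have at least $\gamma n$ nodes.

One may also reject whenever a group of $g^+$ has fewer than $\gamma n$ nodes. For $\gamma<\delta$, this leaves the asymptotic level unchanged. It makes the test consistent against the alternatives in (ii) for every pilot.

## 5 Conclusion

The tolerance of the cubic-trace test is the smaller of a bias scale and a selection scale. It is not monotone in the density, and it never exceeds $\sqrt{n/\log n}$. Pooling removes the selection scale, and one refinement step brings a constant error fraction below the bias scale.

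Our results keep $K$ fixed, and the power guarantee covers positive definite aggregates. Growing $K$, degree correction, and the sharp worst-case constant in the sparse regime are natural next problems.

## Appendix A Proofs of theoretical results

The proofs use Lemmas 2–5, which are stated and proved in Appendix B. Both $T$ and $T^{\rm pool}$ have the form
$$
\sum_{i,j,k}\hat w_{g_ig_jg_k}R_{ij}R_{jk}R_{ki}\tag{2}
$$
with symmetric weights $\hat w$. Let $w$ denote the same weights computed from $(\theta,V)$, so that $w\asymp d^{-3/2}$. For $T$ we have $w_{ast}=(6n^3V_{as}V_{st}V_{ta})^{-1/2}$. For $T^{\rm pool}$ all the weights are equal. Define
$$
N(g)=\sum_{i,j,k}\hat w_{g_ig_jg_k}X_{ij}X_{jk}X_{ki},\qquad
\Lambda(U_1,U_2,U_3)=\sum_{i\in U_1,\,j\in U_2,\,k\in U_3}X_{ij}X_{jk}X_{ki}.
$$
Products over distinct triangles are orthogonal, so $\Lambda=O_P(d^{3/2})$ for deterministic sets. With the weights of $T$, the influence of giving node $i$ the label $b$ is
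$$
\xi_i(b)=3\sum_{j,k}(w_{b\theta_j\theta_k}-w_{\theta_i\theta_j\theta_k})X_{ij}X_{jk}X_{ki}.
$$
From $u/(1+u)\le\log(1+u)\le u$ and $\tau\ge1/n$, we get
$$
\max\{1/2,\sqrt{\tau\log n}\}\le h\le\sqrt{\tau\log n}+\log n.\tag{3}
$$
Also $h=O(1)$ when $d\le n^{1/3-c}$. It follows that $m_{\rm s}\to\infty$ and $m_{\rm s}\le\min\{2d^{3/2},\sqrt{n/\log n}\}$.

### A.1 Proof of Lemma 1

Both variables are sums over triangles with coefficients $O(d^{-3/2})$, mean zero, and variance tending to one. Fix $r\ge3$. The joint cumulant of $r$ triangle products vanishes unless the triangles are connected through shared edges and each edge occurs at least twice. If their union has $v$ nodes and $e$ edges, then $v\le2v-3\le e\le3r/2$. In particular, $v\le 3r/4+3/2<3r/2$.

Rosenthal's inequality gives $\mathbb E|X_{ij}|^k\le C_k\max(q,q^{k/2})$ for $k\ge2$. The joint cumulant is therefore $O(q^v)$ if $q\le1$, and $O(q^{3r/2})$ if $q>1$. Each of the finitely many shapes occurs $O(n^v)$ times, so it contributes $O(\min(d,n)^{v-3r/2})=o(1)$. All cumulants of order at least three thus tend to zero. ∎

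### A.2 Proof of Theorem 1

Apply Lemma 3, whose formula (7) gives (1). Since $g$ is deterministic, replacing $\hat w$ by $w$ changes $N(g)$ by $o_P(1)$. The result differs from $T^{\rm ideal}$ only on triangles that contain a mislabeled node. This difference has mean zero and variance at most $Cmn^2q^3/d^3=Cm/n\to0$. ∎

### A.3 Proof of Theorem 2

**Part 1: Sufficiency.** If $m=0$, use Theorem 1. If $1\le m=o(m^*)$, then $\beta_m\to0$, $m/m_{\rm s}\to0$ and $md^{-3/2}\to0$. Lemmas 3 and 4 give
$$
\max_{g\in\mathcal G_m}|T(g)-T^{\rm ideal}|=o_P(1),
$$
and Lemma 1 applies.

For necessity, we may pass to subsequences and decrease $m$. It is enough to find a labeling that moves $T$ away from $T^{\rm ideal}$, in a fixed direction, by at least a positive constant w.h.p.

**Part 2: Necessity when $m\ge cm_{\rm b}$.** Take $m=\lceil cm_{\rm b}\rceil=o(n)$. Order the pair in Assumption 2 so that
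$$
(Q_{bb}-Q_{aa})(Q_{aa}+Q_{bb}-2Q_{ab})\ge0 .
$$
Assumption 2 also gives
$$
|Q_{as}-Q_{bs}|\ge\eta q/2\quad\text{for some }s\in\{a,b\}.\tag{4}
$$
The labeling in (1) then has $|\mu(g)|\ge c'\beta_m$, and $\beta_m\ge c^2$. Along a subsequence on which the sign of $\mu(g)$ is constant, Theorem 1 gives the required shift.

**Part 3: Necessity when $m\ge cm_{\rm s}$ and $m=o(m_{\rm b})$.** Take $m=\lceil cm_{\rm s}\rceil$. By (3), $m_{\rm s}=o(m_{\rm b})$ forces $d\le n^{7/10}$ for large $n$. Hence $q\to0$. Since $0\le Q_{st}-V_{st}\le q^2$, inequality (4) gives, after exchanging $a$ and $b$ if needed,
$$
V_{as}/V_{bs}\ge1+\eta/4 .\tag{5}
$$
Pass to a subsequence on which $h$ is bounded or tends to infinity. By Lemma 5(i), w.h.p. there is a set $S_0\subset\mathcal C_a$ of $m$ nodes with $\xi_i(b)\ge c_1/m_{\rm s}$.

If $h\to\infty$, give label $b$ to all of $S_0$. The remainder $r(g)$ in Lemma 4 is then $O(md^{-3/2})=O(1/h)=o(1)$.

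If $h$ is bounded, then $\tau\to0$ by (3), so $d\le n^{1/3}$ for large $n$. By Lemma 4, $S_0$ spans at most $30m$ edges. By Turán's theorem, it contains a set $S$ of at least $m/61$ nodes spanning no edge. Give label $b$ to $S$. Then $e(S)\le m^2q=o(m)$, so again $r(g)=o(1)$.

In both cases $\beta_m\to0$, and Lemmas 3 and 4 yield $T(g)\ge T^{\rm ideal}+cc_1/61-o_P(1)$. ∎

### A.4 Proof of Theorem 3

Here $\tau/\log n\to\infty$, $d\le n^{7/10}$, $m_{\rm s}\sim\sqrt{n/\log n}$, $\beta_m\to0$ and $md^{-3/2}\to0$. By (5), $\kappa\asymp1$. Lemmas 3 and 4 give, uniformly on $\mathcal G_m$,
$$
T(g)=T^{\rm ideal}+\sum_i\xi_i(g_i)+o_P(1).
$$
Put $x_n=\kappa\sqrt{3\log n/n}$, so that $mx_n=\sqrt3\kappa x+o(1)$. For each $y\in(0,1)$, Lemma 5(ii) shows that w.h.p. the sum can be made at least $ymx_n$. It can likewise be made at most $-ymx_n$.

For the converse, recall from the proof of Lemma 4 that $\max|X_{ij}|\le30$ w.h.p. Bernstein's inequality for the variables $\min(X_{ij}^2,900)$ shows that w.h.p.
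$$
\sum_{j\in\mathcal C_s}X_{ij}^2\le(1+o(1))n_sV_{\theta_is}\quad\text{for all }i,s.
$$
Condition on a row $i\in\mathcal C_a$ with these two properties. Then $\xi_i(b)$ is a sum of independent centered terms of size $O(d^{-3/2})$. Its variance is at most
$$
(1+o(1))\,18\sum_{s,t}n_sn_t(w_{bst}-w_{ast})^2V_{as}V_{st}V_{ta}\le(1+o(1))\frac{3\kappa^2}n .
$$
Since $d^{-3/2}x_n=o(1/n)$, Bernstein's inequality bounds the conditional probability of $|\xi_i(b)|>yx_n$ by $n^{-y^2/2+o(1)}$. For fixed $y>1$, only $o_P(m)$ pairs $(i,b)$ exceed this level. Each of them has $|\xi_i(b)|\le C/m_{\rm s}$ by Lemma 4. Therefore $|\sum_i\xi_i(g_i)|\le ymx_n+o_P(1)$ uniformly on $\mathcal G_m$. Letting $y\to1$ in both bounds completes the proof. ∎

### A.5 Proof of Theorem 4

For $T^{\rm pool}$, the common weight is $w=(\operatorname{Var}\operatorname{tr}X^3)^{-1/2}$. For $m=o(n)$, Lemma 3 gives $N(g)=w\operatorname{tr}(X^3)+o_P(1)$ uniformly on $\mathcal G_m$. If $\beta_m\to0$, Lemmas 1 and 3 prove sufficiency. Otherwise, repeat Part 2 of A.3 with (7) in place of (1). ∎

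### A.6 Proof of Theorem 5

Lemma 2 with $\epsilon=1$ gives, uniformly over all sets of nodes,
$$
\|X\mathbf 1_U\|^2=O_P(nd),\qquad \mathbf 1_U^\top X\mathbf 1_{U'}=O_P(n\sqrt d),\qquad \Gamma(U,U',U'')=O_P(nd).\tag{6}
$$

(i) Take $\epsilon_0\le\delta/2$, so that each pilot group $\hat{\mathcal C}_s$ has at least $\delta n/2$ nodes. Then
$$
|\hat Q_{as}-Q_{as}|\le C\epsilon_0q+o_P(q),\qquad
|y_{is}-Q_{\theta_is}|\le C(\epsilon_0+n^{-1})q+\frac Cn\big|(X\mathbf 1_{\hat{\mathcal C}_s})_i\big| .
$$
For small $\epsilon_0$, Assumption 3 shows that w.h.p. every $i$ with $g_i^+\ne\theta_i$ has $|(X\mathbf 1_{\hat{\mathcal C}_s})_i|\ge cd$ for some $s$. By (6), there are $O_P(n/d)$ such nodes. Apply Theorem 4 with $m=\lfloor nd^{-7/8}\rfloor$.

(ii) Let $\Omega=(Q_{\theta_i\theta_j})_{i,j}$, and let $P$ be the orthogonal projection onto the span of the group indicators of $g$. By (6), $\hat Q_{g_ig_j}=(P\Omega P)_{ij}+o_P(q)$ uniformly. Expand $\operatorname{tr}(R^3)$ over cells as in the proof of Lemma 3. By (6), the terms containing $X$ are $O_P(d^{5/2})$. Hence, uniformly in $g$,
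$$
\operatorname{tr}(R^3)=\operatorname{tr}\{(\Omega-P\Omega P)^3\}+o_P(d^3).
$$
Put $F=(I-P)\Omega(I-P)\succeq0$ and $G=P\Omega(I-P)$. Block multiplication and interlacing give
$$
\operatorname{tr}\{(\Omega-P\Omega P)^3\}=\operatorname{tr}(F^3)+3\operatorname{tr}(GFG^\top)\ge\lambda_{K_0+1}(\Omega)^3\ge(\delta\eta d)^3 .
$$
Finally, $\hat V\le\hat Q\le2q$ w.h.p., so the denominator of $T^{\rm pool}$ is at most $Cd^{3/2}$. ∎

## Appendix B Useful theoretical results

We use the following classical facts. Let $Z$ be a sum of independent centered variables, each bounded in absolute value by $J$, and let $\sigma^2=\operatorname{Var}Z$.

- **Bernstein and Bennett** [15]. The probability $\mathbb P(|Z|\ge x)$ is at most $2\exp\{-x^2/(2\sigma^2+2Jx/3)\}$, and at most $2\exp\{-\frac{x}{2J}\log(1+Jx/\sigma^2)\}$.
- **Kolmogorov's lower bound** [16, Theorem 5.2.2]. If $x\to\infty$ and $xJ/\sigma\to0$, then $\mathbb P(Z>x\sigma)\ge\exp\{-(1+o(1))x^2/2\}$.
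- **Chernoff** [15]. A sum of independent Bernoulli variables with mean at most $\nu$ is at least $x$ with probability at most $(e\nu/x)^x$.
- **Poisson approximation** [17]. A sum of independent Bernoulli$(p_\iota)$ variables is within total variation distance $\max_\iota p_\iota$ of the Poisson law with the same mean.

Each $X_{ij}$ is itself a sum of centered Bernoulli variables, so these bounds apply to linear forms in the entries of $X$. Direct expansion also gives $\mathbb E(\sum_e c_eX_e)^4\le3(q\sum_e c_e^2)^2+q\sum_e c_e^4$ for distinct node pairs $e$.

### B.1 Uniform bounds on the noise

Let $\Gamma(U_1,U_2,U_3)=\sum X_{ij}X_{jk}$, where the sum is over $i\in U_1$, $j\in U_2$, $k\in U_3$ with $k\ne i$. Write $D_i=\sum_jY_{ij}$ and $H_i=\sum_jX_{ij}^2$.

**Lemma 2.** Suppose that Assumption 1 holds and $\max(d^{-3/4},n^{-1})\le\epsilon\le1$. Put $\lambda=\log(e/\epsilon)$, and call a set *small* if it has at most $\epsilon n$ nodes. The following hold uniformly over small $S,S'$, and over $U,U'$ that are each small or a community:

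(a) $\|X\mathbf 1_S\|^2=O_P(nd\epsilon\lambda)$;

(b) $\mathbf 1_S^\top X\mathbf 1_{S'}=O_P(n\sqrt d\,\epsilon^{3/2}\lambda)$;

(c) $\Gamma(S,U,U')=O_P(nd\epsilon^{3/4}\lambda)$.

*Proof.* There are at most $e^{\epsilon n\lambda}$ small sets. Also $\epsilon n\lambda\ge\log n$ and $\epsilon d\ge1$.

(a) It suffices to bound $\sum_jZ_j^2$ for $Z_j=\sum_{i\in S,\,i<j}X_{ij}$, since the terms with $i>j$ are treated identically. The $Z_j$ are independent, and $|Z_j|\le\max(D_j,d)$. We have
$$
\mathbb E[D_j^2\mathbf 1\{D_j>2d\}]\le4\,\mathbb E(D_j-\mathbb ED_j)^4/d^2\le16 .
$$
So the nodes with $D_j>2d$ contribute $O_P(n)$, simultaneously for all $S$.

Every other node contributes $16dG_j$, where $G_j=\min(Z_j^2,4d^2)/(16d)$. Bernstein's inequality gives $\mathbb P(2G_j>u)\le2e^{-2u}$, so $\mathbb Ee^{2G_j}\le3$. Since $\mathbb EZ_j^4\le4\epsilon^2d^2$, the Cauchy–Schwarz inequality gives
$$
\mathbb Ee^{G_j}\le1+\mathbb E[G_je^{G_j}]\le1+\epsilon .
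$$
Thus $\mathbb P(\sum_jG_j\ge3\epsilon n\lambda)\le e^{-2\epsilon n\lambda}$, and a union bound proves (a).

(b) This linear form has coefficients at most $2$ and variance at most $4\epsilon^2nd$. Bernstein's inequality and a union bound show that w.h.p. its absolute value is at most $C(n\sqrt{d\epsilon^3\lambda}+\epsilon n\lambda)$ for all $S,S'$. Now use $\epsilon d\ge1$.

(c) We have $\mathbb EH_i\le d$ and $\operatorname{Var}H_i\le d+3d^2/n$. By the Cauchy–Schwarz inequality, $\sum_{i\in S}H_i=O_P(\epsilon nd)$ uniformly. Moreover,
$$
|\Gamma(S,U,U')|\le\|X\mathbf 1_S\|\Big(\sum_{j\in U}(X\mathbf 1_{U'})_j^2\Big)^{1/2}+\sum_{i\in S}H_i .
$$
If $U'$ is small, apply (a). If $U'$ is a community and $U$ is small, then $\mathbb E(X\mathbf 1_{U'})_j^4\le4d^2$. The inner sum is then $O_P(nd\epsilon^{1/2})$ uniformly, which suffices.

If both sets are communities, write $\Gamma=\sum_{i\in S}\gamma_i$, where $\gamma_i=\sum_{j\in U\setminus\{i\}}X_{ij}z_j$ and $z_j=\sum_{k\in U'\setminus\{i\}}X_{jk}$. The family $(z_j)$ is independent of row $i$, and $\mathbb Ez_j^4\le4d^2$. Conditioning on it gives $\mathbb E\gamma_i^4\le16d^4$. Hölder's inequality yields
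$$
|\Gamma|\le(\epsilon n)^{3/4}\Big(\sum_i\gamma_i^4\Big)^{1/4}=O_P(nd\epsilon^{3/4}).\qquad∎
$$

### B.2 Separation of noise and bias

**Lemma 3.** Suppose that Assumption 1 holds and $m=o(n)$. For either statistic, uniformly on $\mathcal G_m$, we have $\hat w/w=1+o_P(1)$, and (2) equals
$$
N(g)+\mu(g)+o_P(1+\beta_m).
$$
Here $\mu$ is a deterministic function with $|\mu(g)|\le C\beta_m$. For the labeling in (1), with $\Delta_s=Q_{as}-Q_{bs}$,
$$
\mu(g)=3\{m^2(Q_{aa}+Q_{bb}-2Q_{ab})+m(Q_{bb}-Q_{aa})\}\sum_sn_sw_{bbs}\Delta_s^2+o(\beta_m).\tag{7}
$$

*Proof.* First let $m\ge1$. Use Lemma 2 with $\epsilon=\max(d^{-3/4},m/n)\to0$, and put $\beta=d^{3/2}\epsilon^2=\max(1,\beta_m)$. Let $S$ be the set of mislabeled nodes. Call the sets $\{i:\theta_i=s,\ g_i=t\}$ *cells*. A cell with $s\neq t$ is contained in $S$. A cell with $s=t$ is a community minus a small set, and we call it *large*.

**Step 1: The fitted parameters.** For communities $\mathcal C,\mathcal C'$, second moments give $\mathbf 1_{\mathcal C}^\top X\mathbf 1_{\mathcal C'}=O_P(\sqrt{nd})$ and $\|X\mathbf 1_{\mathcal C}\|=O_P(\sqrt{nd})$. Together with Lemma 2(b), this shows that
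$$
\mathbf 1_U^\top X\mathbf 1_{U'}=O_P(n\sqrt{d\epsilon})\quad\text{uniformly over cells }U,U'.\tag{8}
$$
Let $\bar Q$ be defined like $\hat Q$, with $\mathbb EY$ in place of $Y$. Then $|\bar Q-Q|\le Cqm/n$ entrywise. By (8) and $d\epsilon\to\infty$, we have $|\hat Q-\bar Q|=o_P(q\epsilon)$.

Entrywise, $|\hat B_\ell(g)-\hat B_\ell(\theta)|\le C\epsilon$. Hence
$$
\sum_\ell|\hat B_\ell(g)^2-\hat B_\ell(\theta)^2|\le C\epsilon\{\hat Q(g)+\hat Q(\theta)\}=o_P(q).
$$
Also $\mathbb E|\hat B_\ell(\theta)^2-B_\ell^2|\le CB_\ell/n$ entrywise. Thus $\hat V=V+o_P(q)$, and $\hat w/w=1+o_P(1)$.

**Step 2: The mixed terms.** Write $R=X+M$, where $M_{ij}=Q_{\theta_i\theta_j}-\hat Q_{g_ig_j}$ for $i\ne j$ and $M_{ii}=0$. Off the diagonal, $M$ is constant on pairs of cells. W.h.p., $|M_{ij}|\le Cq$ for all $i,j$, and $|M_{ij}|\le Cq\epsilon$ for $i,j\notin S$.

The terms with one factor $M$ are sums of $\hat w\,M_{U_3U_1}\Gamma(U_1,U_2,U_3)$ over cells. If $U_1$ and $U_3$ are large, use $|M|\le Cq\epsilon$ and $\Gamma=O_P(nd)$, which is Lemma 2(c) with $\epsilon=1$. Otherwise use Lemma 2(c), noting that $\Gamma$ is additive in each argument and symmetric in $U_1,U_3$. The total is
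$$
O_P(\sqrt d\,\epsilon^{3/4}\lambda)=O_P(\beta^{1/3}\epsilon^{1/12}\lambda)=o_P(\beta).
$$

In the terms with two factors $M$, the coefficient $\sum_k\hat w_{g_ig_jg_k}M_{jk}M_{ki}$ of $X_{ij}$ depends only on the cells of $i$ and $j$. It is $O(nq^2d^{-3/2})$, with an extra factor $\epsilon$ if either cell is large. By Lemma 2(b) and (8), the total is
$$
O_P(d\epsilon^{3/2}\lambda)=O_P(\beta^{2/3}\epsilon^{1/6}\lambda)=o_P(\beta).
$$

**Step 3: The cubic term.** Define $\bar M$ like $M$, with $\bar Q$ in place of $\hat Q$, and set
$$
\mu(g)=\sum_{i,j,k}w_{g_ig_jg_k}\bar M_{ij}\bar M_{jk}\bar M_{ki}.
$$
Before weighting, the triples with at least two nodes in $S$ contribute $O(m^2nq^3)$ in absolute value. Those with one node in $S$ contribute $O(mn^2q^2\cdot qm/n)$, and the rest contribute $O(m^3q^3)$. So $|\mu(g)|\le C\beta_m$. The same count and Step 1 show that replacing $(\bar M,w)$ by $(M,\hat w)$ costs $o_P(\beta)$.

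For the labeling in (1), direct averaging gives, for $j\ne k$,
$$
\bar M_{jk}=\begin{cases}
Q_{aa}-Q_{bb}+O(qm/n),& j,k\in S,\\
\Delta_{\theta_k}+O(qm/n),& j\in S,\ k\notin S,\\
-\dfrac m{n_b}\big(\mathbf 1\{\theta_j=b\}\Delta_{\theta_k}+\mathbf 1\{\theta_k=b\}\Delta_{\theta_j}\big)+O(qm^2/n^2),& j,k\notin S.
\end{cases}
$$
Put $\Sigma=\sum_sn_sw_{bbs}\Delta_s^2$. Up to $o(\beta_m)$, the triples with two nodes in $S$ contribute $3m(m-1)(Q_{aa}-Q_{bb})\Sigma$, and those with one contribute $-6m^2\Delta_b\Sigma$. The remaining triples contribute $o(\beta_m)$. Adding these terms proves (7).

Finally, let $m=0$. Then $M=O_P(\sqrt q/n)$ entrywise, and the weights are consistent as in Step 1. The bounds $\Gamma=O_P(nd)$ and $\mathbf 1_{\mathcal C}^\top X\mathbf 1_{\mathcal C'}=O_P(\sqrt{nd})$ make all terms containing $M$ of order $O_P(n^{-1/2})$. ∎

### B.3 Linearization in the labels

For a set $S$ of nodes, put $e(S)=\sum_{i,j\in S}|X_{ij}|$.

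**Lemma 4.** Suppose that Assumption 1 holds and $1\le m=O(m^*)$. Use the weights of $T$.

(a) W.h.p., $\max_{i,b}|\xi_i(b)|$ is at most $C/m_{\rm s}$ if $d\le n^{9/10}$, and is $o(1/m)$ otherwise.

(b) Uniformly on $\mathcal G_m$,
$$
N(g)=T^{\rm ideal}+\sum_i\xi_i(g_i)+r(g)+o_P(1).
$$
Here $r=0$ if $d>n^{2/5}$. If $d\le n^{2/5}$, then w.h.p. every set of $m$ nodes spans at most $30m$ edges, and
$$
|r(g)|\le Cd^{-3/2}e(S)\le C'md^{-3/2},
$$
where $S$ is the set of mislabeled nodes.

*Proof.* We have $N(g)=\sum_{a,s,t}\hat w_{ast}\Lambda(\hat{\mathcal C}_a,\hat{\mathcal C}_s,\hat{\mathcal C}_t)$. Each fitted group $\hat{\mathcal C}_a$ is obtained from $\mathcal C_a$ by adding and removing subsets of $S$. Expand $\Lambda$ in each argument.

The terms involving no subset of $S$ give $T^{\rm ideal}+o_P(1)$. Those involving one give $\sum_i\xi_i(g_i)$, with $\hat w$ in place of $w$. Let
$$
\Lambda_1=\max_{i,s,t}|\Lambda(\{i\},\mathcal C_s,\mathcal C_t)| .
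$$
Then $|\xi_i(b)|\le Cd^{-3/2}\Lambda_1$. Replacing $\hat w$ by $w$ costs $o_P(1)$ provided that $m\Lambda_1=O_P(d^{3/2})$.

The remaining terms have weights $O(d^{-3/2})$ and involve $\Lambda(S_1,S_2,U)$, where $S_1,S_2\subseteq S$ and $U$ is a community or a subset of $S$. Let $\Lambda_2$ be the largest absolute value of such a sum. It remains to bound $\Lambda_1$ and $\Lambda_2$. All bounds below hold w.h.p., uniformly in $S$. Note that $m=o(\sqrt n)$.

**Step 1: $\Lambda_1$ when $d\le n^{9/10}$.** Chernoff's bound gives $\max|X_{ij}|\le30$ and $\max D_i\le C(d+\log n)$. Hence $\max H_i\le C(d+\log n)$. Given such a row $i$, the variable $\Lambda(\{i\},\mathcal C_s,\mathcal C_t)$ is a linear form with bounded coefficients and variance at most $Cq(d+\log n)^2$.

This variance is at most $C\tau$ if $d\ge\log n$, and at most $n^{-1/2}$ otherwise. In either case, Bennett's inequality and $h\ge1/2$ bound the probability of exceeding $C'h$ in absolute value by $2n^{-3}$. So $\Lambda_1\le C'h$.

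**Step 2: $\Lambda_2$ when $d\le n^{9/10}$.** Chernoff's bound and a union bound over at most $n^m$ sets give
$$
e(S)\le C(m^2q+m\log n).\tag{9}
$$
Let $\omega=\max_{i\ne j}\sum_k|X_{ik}X_{kj}|$, so that $\Lambda_2\le\omega\,e(S)$. Each sum in $\omega$ is at most $900$ times the number of common neighbors of $i$ and $j$, plus $q(D_i+D_j)+nq^2$. The number of common neighbors is a sum of independent indicators with mean at most $nq^2$.

- If $d\le n^{2/5}$, then $nq^2\le n^{-1/5}$, and Chernoff's bound gives $\omega\le C$. Also $mq\le n^{-1/10}$, so a given set of $m$ nodes spans at least $30m$ edges, counted over all layers, with probability at most $n^{-3m}$. A union bound gives the claims about $r$.
- If $n^{2/5}<d\le n^{3/5}$, then $\omega\le C(d^2/n+\log n)$. Therefore $\Lambda_2\le C(d^2/n+\log n)(d+\sqrt n\log n)=o(d^{3/2})$.
- If $n^{3/5}<d\le n^{9/10}$, then $e(S)=o(d)$ by (9). For $U\subseteq S$, Frobenius norms give $|\Lambda(S_1,S_2,U)|\le(30e(S))^{3/2}$. For a community $U$, Bernstein's inequality given row $i$ yields $\max_{i\ne j}|\sum_{k\in U}X_{ik}X_{kj}|\le C(\sqrt{qd\log n}+\log n)=o(\sqrt d)$. Thus $\Lambda_2=o(d^{3/2})$.

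**Step 3: $d>n^{9/10}$.** Now $m\le Cn^{13/40}$. Put $\bar x=(qn^{1/9})^{1/2}$. Bernstein's inequality gives $\max|X_{ij}|\le\bar x$. Applied conditionally on row $i$, it gives $\Lambda_1\le Cn\bar x^3$ and $|\sum_{k\in\mathcal C_s}X_{ik}X_{kj}|\le C\sqrt n\,\bar x^2$ for all $i\ne j$. Therefore
$$
m\Lambda_1+\Lambda_2\le C\bar x^3(mn+m^2\sqrt n+m^3)\le Cd^{3/2}mn^{-1/3}=o(d^{3/2}).\qquad∎
$$

### B.4 Existence of influential nodes

**Lemma 5.** Suppose that Assumption 1 holds, $d\le n^{7/10}$, and $a\ne b$.

(i) Suppose that (5) holds for some $s$, and that $h$ is bounded or tends to infinity. Then there is $c_1>0$ such that
$$
\#\{i\in\mathcal C_a:\xi_i(b)\ge c_1/m_{\rm s}\}\big/m_{\rm s}\xrightarrow{P}\infty .
$$

(ii) Suppose that $\tau/\log n\to\infty$ and $\kappa_{ab}\ge c$. For each $y\in(0,1)$, w.h.p. at least $\sqrt n$ nodes $i\in\mathcal C_a$ satisfy $\xi_i(b)\ge y\kappa_{ab}\sqrt{3\log n/n}$. The same holds for $-\xi_i(b)$.

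*Proof.* For $i\in\mathcal C_a$, write
$$
Z_i=d^{3/2}\xi_i(b)=\sum_{j<k}f_{\theta_j\theta_k}X_{ij}X_{ik}X_{jk},\qquad f_{tt'}=6d^{3/2}(w_{btt'}-w_{att'})=O(1).
$$

**Step 1: Decoupling.** Fix $I\subset\mathcal C_a$ with $|I|=\lfloor nd^{-2/3}\rfloor$. Then $n^{8/15}/2\le|I|=o(n)$ and $|I|q^2\le n^{-1/15}$. Let $\mathcal F$ be generated by the edges that meet $I$.

For $i\in I$, let $E_i$ consist of the pairs $\{j,k\}$ outside $I$ such that $Y_{ij}=Y_{ik}=1$ and $Y_{i'j}Y_{i'k}=0$ for every other $i'\in I$. Split $Z_i=Z_i^{(0)}+Z_i^{(1)}+Z_i^{(2)}$ into the sums over $E_i$, over the other pairs outside $I$, and over the pairs that meet $I$. The sets $E_i$ are disjoint and $\mathcal F$-measurable. Hence the $Z_i^{(0)}$ are independent given $\mathcal F$.

Let $v_i=\operatorname{Var}(Z_i^{(1)}\mid\mathcal F)$. The bound $\mathbb E[X_{ij}^2\mathbf 1\{Y_{ij}\ne1\}]\le3q^2$ and orthogonality give
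$$
\mathbb Ev_i\le C\tau(q+|I|q^2)\le C\tau n^{-1/15},\qquad \mathbb E(Z_i^{(2)})^2\le C\tau d^{-2/3}.\tag{10}
$$

The number of $j\in\mathcal C_t\setminus I$ with $Y_{ij}=1$ is binomial with mean $(1+o(1))n_tQ_{at}\to\infty$. The expected number of pairs removed from $E_i$ because of another $i'$ is at most $d^2|I|q^2=o(d^2)$. So $E_i$ contains a fraction $(1+o_P(1))Q_{at}Q_{at'}$ of all node pairs of each community type $\{t,t'\}$.

Call $i$ *regular* if these relative errors are at most $\rho_n$, $v_i\le\rho_n\tau$, and $\max_j|X_{ij}|\le30$. Regularity is $\mathcal F$-measurable. If $\rho_n\to0$ slowly enough, exchangeability and Markov's inequality show that w.h.p. at least half of $I$ is regular.

**Step 2: Proof of (i).** By (5), $f_{ss}\ge c$. For regular $i$, the pairs of type $\{s,s\}$ contribute $f_{ss}(1-Q_{as})^2(W_i-\nu_i)$ to $Z_i^{(0)}$. Given $\mathcal F$, the variable $W_i$ is a sum of independent Bernoulli variables with parameters at most $q$, and its mean is $\nu_i\asymp\tau$. We claim that, for a constant $\zeta>0$,
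$$
\mathbb P(W_i-\nu_i\ge\zeta h\mid\mathcal F)\ge p,\qquad
p=\begin{cases}c\tau,& h\text{ bounded},\\ \tfrac12n^{-1/50},& h\to\infty.\end{cases}\tag{11}
$$
If $h$ is bounded, then $\tau\to0$, and (11) follows from $\mathbb P(W_i\ge1\mid\mathcal F)\ge1-e^{-\nu_i}$.

If $h\to\infty$, choose $\zeta\le1/100$ so that $2\zeta\tau\le\nu_i$ for all regular $i$. For an integer $k=\nu_i+u$ with $\zeta h\le u\le2\zeta h$, Stirling's bound gives
$$
\mathbb P(\mathrm{Poisson}(\nu_i)=k)\ge\frac{\exp\{-u\log(1+u/\nu_i)\}}{e\sqrt k}\ge\frac{n^{-1/50}}{e\sqrt k}.
$$
There are at least $\zeta h-1$ such integers, and $\sqrt k=o(h)$ by (3). The error of the Poisson approximation is at most $q\le n^{-3/10}$. This proves (11).

The rest of $Z_i^{(0)}$ is conditionally centered and independent of $W_i$, with variance $O(\tau)=o(h^2)$. Hence $\mathbb P(Z_i^{(0)}\ge2c_1h\mid\mathcal F)\ge p/2$ for some $c_1>0$.

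If $h$ is bounded, then $|I|p\asymp d^{7/3}$. If $h\to\infty$, then $|I|p\gg\sqrt n$. In both cases $|I|p/m_{\rm s}\to\infty$. By conditional independence, w.h.p. at least $|I|p/8$ nodes have $Z_i^{(0)}\ge2c_1h$.

By (10), the expected number of $i\in I$ with $|Z_i^{(1)}+Z_i^{(2)}|>c_1h$ is at most
$$
C|I|\,\tau h^{-2}(n^{-1/15}+d^{-2/3}).
$$
This is $o(|I|p)$ when $h$ is bounded. It is also $o(|I|p)$ when $h\to\infty$, because then $n^{-1/h}\le\tau\le h^2$, and so $d\ge n^{1/3-o(1)}$. Since $h/d^{3/2}=1/m_{\rm s}$, part (i) follows.

**Step 3: Proof of (ii).** For regular $i$, the variable $Z_i^{(0)}$ is conditionally a sum of bounded independent centered terms, with variance $(1+o(1))3\kappa_{ab}^2\tau$. Fix $y<y'<y''<1$. For large $n$, Kolmogorov's lower bound gives
$$
\mathbb P\big(Z_i^{(0)}\ge y'\kappa_{ab}\sqrt{3\tau\log n}\,\big|\,\mathcal F\big)\ge p:=n^{-y''^2/2}.
$$
Since $|I|p\to\infty$, w.h.p. at least $|I|p/4$ regular nodes reach this level.

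Given $\mathcal F$, the variable $Z_i^{(1)}$ has bounded coefficients and variance $o(\tau)$ for regular $i$. Given row $i$, the variable $Z_i^{(2)}$ has variance at most $CqH_i\sum_{j\in I}X_{ij}^2$. By Chernoff's bound, w.h.p. all rows make its coefficients bounded and this variance at most $Cqd(d^{1/3}+\log n)=o(\tau)$. Bernstein's inequality now shows that w.h.p. both remainders are $o(\sqrt{\tau\log n})$ for all regular $i$. Thus $I$ contains at least $|I|p/4$ of the required nodes w.h.p.

Finally, choose $\lfloor n_a/|I|\rfloor$ disjoint subsets of $\mathcal C_a$ of size $|I|$. Each succeeds with the same probability $1-o(1)$, so by Markov's inequality at least half of them succeed w.h.p. This gives at least $cnp\ge\sqrt n$ nodes. Replacing $f$ by $-f$ gives the claim for $-\xi_i(b)$. ∎
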